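# Does Hallucination Survive Autoregression?

Claude

*Autonomous unpublished manuscript*

The minimizer of the quadratic loss averages over the latent states of the data, so it can hallucinate. We ask what happens when the same estimator is applied token by token and reads its own output. For $N$ conditionally Gaussian states with shared dynamics, we prove that the averaging corrects itself. Given a noisy hint of strength $\eta$, the output lies within squared distance $O(N\log(N/\eta))$ of some state, at every output length. Matching lower bounds give the exact tail exponent and a sharp threshold: hints that are exponentially weak in the length already remove hallucination. Without shared dynamics, four states can sustain a hallucination forever, and decoding noise of variance $\tau$ needs $e^{\Theta(1/\tau)}$ tokens to remove it.

## 1 Introduction

A model *hallucinates* when no plausible cause accounts for its output. Liu et al. (2025) make this precise. An output $\delta$-hallucinates if its density is at most $\delta$ under every state of a latent variable. They show that the conditional mean, which is optimal for the quadratic loss, can $\delta$-hallucinate. They also show that small hints in the input do not rescue a Lipschitz estimator.

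Their estimator produces the whole output at once. A sequence model trained on the same loss predicts one token, appends it to the context, and predicts again. Its earlier outputs then act as hints about the latent state. This raises a question:

> Does the optimal estimator still hallucinate when it supplies its own hints?

There is reason to expect that it does. Every token is still an average, and a token that the model wrote itself contains no new information. Moreover, each token may split the states in a different way, so settling one ambiguity could open another.

We show that, under shared dynamics, the total error is nevertheless bounded independently of the length. Suppose the states' predictions of each token lie in a ball of radius $\sqrt V$. For small hint strength $\eta$, the squared distance from the output to the nearest state is at most about

$$
\frac{V}{\log(1+V)}\,(N-1)\log\frac1\eta ,
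$$

and this is attained whenever $N$ is a power of two. For the one-shot estimator, the same distance can grow linearly with the length.

**Contributions.**

- **Self-Correction at Every Length.** We prove an exponential tail bound that is independent of the output dimension. It holds for arbitrary priors and arbitrary means of bounded spread, with no separation condition (Theorem 5.1).
- **Sharp Limits.** We match the exponents of this bound and find the exact threshold on the hint strength (Theorems 6.1 and 6.2).
- **Stable Hallucinations.** We show that state-dependent dynamics can make a hallucination attracting. Decoding noise removes it, at a length exponential in the inverse temperature (Theorems 7.1 and 7.2).

**Organization.** Sections 3 and 4 set up the model and the rollout. Section 5 gives the upper bound and Section 6 the lower bounds. Section 7 treats state-dependent dynamics. All proofs are in the appendix.

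## 2 Related Work

Kalai and Vempala (2024) trace hallucination to rare facts in the training data. Liu et al. (2025) show that it persists when the distribution is known exactly, and we adopt their definition. Averaging between modes is observed in diffusion models (Aithal et al., 2024), in behavioral cloning (Mazza et al., 2026), and in autoregressive models trained on the quadratic loss (Shiohara, 2026). Gladstone et al. (2026) discuss how factoring the output limits the multimodality that each prediction faces.

Two recent analyses are closest to ours. Ashiq et al. (2026) show that a deterministic diffusion sampler can linger between two Gaussian modes, and that noise helps it leave. They assume that two well-separated modes dominate the others. Backour (2026) studies language models that are fed mixtures of tokens. That work finds a critical threshold for two-token mixtures and describes larger mixtures in log-ratio coordinates. We allow all $N$ states to compete, in a pattern that changes arbitrarily between tokens. We know of no earlier length-independent bound for conditional-mean rollouts in this setting.

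Several ingredients come from other fields. Our posterior update is the exponentially weighted forecaster (Cesa-Bianchi and Lugosi, 2006), with its own prediction used as the outcome. Cheung and Piliouras (2019) use volume expansion in log-weight coordinates to show that multiplicative weights is unstable in zero-sum games, and we borrow that idea. Combining worst-case parameters with a small random perturbation follows Spielman and Teng (2004). Exponential escape times from attractors are classical (Freidlin and Wentzell, 1984).

Instability alone does not imply a fast escape from a random start (Du et al., 2017). Our new steps are to tie volume expansion to the hallucination error, and to remove the dependence on length by pruning states.

## 3 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$ with $N\ge2$, and $\|\cdot\|$ for the Euclidean norm. An output $a=(a_1,\dots,a_T)\in\mathbb R^d$ consists of $T$ tokens, which may be vectors. Its prefix before token $t$ is $a_{<t}$, and $\|a\|_{\le t}^2:=\sum_{s\le t}\|a_s\|^2$. For $\theta\in\mathbb R^N$, let $\operatorname{osc}\theta:=\max_j\theta_j-\min_j\theta_j$.

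**Latent Variable $Z$.** Let $X$ be the input and $Z\in[N]$ the latent state. Write $p_j:=\Pr[Z=j\mid X]\propto e^{\theta_j}$.

**Definition 3.1 (Data Distribution).** Given $Z=j$, the target output satisfies

$$
A_t=m_{j,t}(A_{<t})+\xi_t .
$$

The functions $m_{j,t}$ are measurable. The $\xi_t$ are independent standard Gaussians, independent of $(X,Z)$.

**Assumption 3.1 (Bounded Spread).** For every $t$ and every prefix, the $N$ points $m_{j,t}(a_{<t})$ lie in a ball of radius $\sqrt V$. We set

$$
\kappa:=\frac{V}{\log(1+V)}\ge1 .
$$

Some such bound is necessary, since otherwise the whole output could be one token. The total distance between two states remains unrestricted.

**Assumption 3.2 (Shared Dynamics).** We have $m_{j,t}(a_{<t})=g_t(a_{<t})+\mu_{j,t}$ for some functions $g_t$ and constant vectors $\mu_{j,t}$.

Every Gaussian mixture with a common nonsingular covariance has this form, once each token is rescaled to have identity conditional covariance. The functions $g_t$ may also be nonlinear.

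**$\delta$-Hallucination.** State $j$ has density $f_j(a)=f_{\max}e^{-D_j(a)/2}$, where $f_{\max}=(2\pi)^{-d/2}$ and

$$
D_j(a):=\sum_t\|a_t-m_{j,t}(a_{<t})\|^2 .
$$

Let $D(a):=\min_jD_j(a)$. For Gaussian states, this is the squared Mahalanobis distance to the nearest mean.

**Definition 3.2 (Liu et al., 2025).** An output $a$ *$\delta$-hallucinates* if $f_j(a)\le\delta$ for all $j$. In our model this means

$$
D(a)\ge h_\delta:=2\log(f_{\max}/\delta).
$$

**Remark 3.1.** Liu et al. calibrate $\delta$ through highest conditional density regions (HCDRs), so that each set $\{f_j>\delta\}$ has a fixed mass such as $90\%$. Under state $j$, the variable $D_j(A)$ has law $\chi^2_d$. Any fixed mass in $(0,1)$ therefore gives $h_\delta=d+O(\sqrt d)$.

## 4 Autoregressive Rollout

The one-shot estimator is $A^*:=\mathbb E[A\mid X]$. We compare it with the output of the optimal next-token estimator.

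**Definition 4.1 (Rollout).** The rollout $A^{\rm AR}=(a_1,\dots,a_T)$ is defined recursively by $a_t=\mathbb E[A_t\mid X,A_{<t}=a_{<t}]$. Explicitly,

$$
a_t=\sum_jw_{j,t}\,m_{j,t}(a_{<t}),\qquad
w_{j,t}\propto p_j\exp\Big(-\tfrac12\sum_{s<t}\|a_s-m_{j,s}(a_{<s})\|^2\Big). \tag{4.1}
$$

Given $X$, the rollout is deterministic. If two states are exactly tied, it stays at their midpoint. We only ask that the input break ties by a small random amount.

**Definition 4.2 (Diffuse Weights).** The weights are *$\varepsilon$-diffuse* if $\theta_1,\dots,\theta_N$ can be chosen independent with densities at most $1/\varepsilon$, possibly after conditioning on another random variable.

The main example is a *hint of strength $\eta$*, a noisy version of the tilted inputs of Liu et al. Let $Z$ have any positive prior $q$, and let

$$
X=\eta\,e_Z+G,\qquad G\sim\mathcal N(0,I_N)\text{ independent of }Z.
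$$

Then $\theta_j=\log q_j+\eta X_j$. Conditioning on $Z$ shows that the weights are $\eta$-diffuse. Such a hint carries at most $\eta^2/2$ nats about $Z$.

**Key Insight.** Let $v_t$ be the posterior variance of the states' predictions of token $t$. Averaging at this token costs at most $v_t$, in the sense that $D(A^{\rm AR})\le\sum_tv_t$. Under shared dynamics, feeding the average back expands volume in the space of log-odds by a factor of at least $1+v_t\ge e^{v_t/\kappa}$. A large error therefore forces a large expansion, and only a small set of initial weights has room for it.

## 5 Optimal Estimator Corrects Itself

**Theorem 5.1 (Hallucination Probability Upper Bound).** Let Assumptions 3.1 and 3.2 hold, and let the weights be $\varepsilon$-diffuse. For every output length and every $h\ge\kappa N$,

$$
\Pr\big[D(A^{\rm AR})\ge h\big]\le 6N\Big(1+\frac{320(1+V)h}{\varepsilon}\Big)^{N-1}e^{-h/\kappa}.
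$$

*Proof.* See Appendix A.1. ∎

Taking $h=h_\delta$ bounds the probability of $\delta$-hallucination by $(\delta/f_{\max})^{2/\kappa}$ times a polynomial in $h_\delta$.

**Corollary 5.1.1 (Distance to the Nearest State).** In the same setting, there is a constant $C=C(V)$ such that, for $\varepsilon,\beta,\gamma\in(0,1]$, with probability at least $1-\beta$,

$$
D(A^{\rm AR})\le(1+\gamma)\,\kappa\Big[(N-1)\log\frac{CN}{\gamma\varepsilon}+\log\frac1\beta\Big].
$$

*Proof.* See Appendix A.2. ∎

**Remark 5.1.** Volume expansion alone does not prove Theorem 5.1. The log-odds of losing states drift to $-\infty$, so the room available for expansion grows with $T$. We remove each losing state at a time that depends only on the winner, the means and $h$. We then show that the removal barely changes the final weights, even though the dynamics is unstable.

## 6 Hallucination Probability Lower Bound

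Call $N$ a *Hadamard order* if there is an $N\times N$ sign matrix with orthogonal rows. Every power of two is one.

**Theorem 6.1 (Slowest Self-Correction).** Fix $V>0$ and a length. There are models satisfying Assumptions 3.1 and 3.2 for which the following bounds hold whenever $0<z<1$ and $\operatorname{osc}\theta\le z$.

(a) For each Hadamard order $N$, with scalar tokens and $C_1:=4(1+V)^2N^2$,

$$
D(A^{\rm AR})\ge\min\Big\{Vd,\ \kappa(N-1)\log\frac1{C_1z}\Big\}-1 .
$$

(b) For each $N\ge2$, with tokens in $\mathbb R^N$,

$$
D(A^{\rm AR})\ge\frac1{16}\min\Big\{VT,\ \frac N2\log\frac1z\Big\}.
$$

In particular, let the $\theta_j$ be independent and uniform on $[0,\varepsilon]$. Then model (a) satisfies, for $0\le h\le Vd-1$,

$$
\Pr\big[D(A^{\rm AR})\ge h\big]\ge\min\big\{1,\ (C_1\varepsilon)^{-(N-1)}e^{-(h+1)/\kappa}\big\}. \tag{6.1}
$$

*Proof.* See Appendix A.3. ∎

By (6.1), neither the rate $1/\kappa$ nor the power of $\varepsilon$ in Theorem 5.1 can be improved at Hadamard orders. By (b) and Corollary 5.1.1, the worst-case median of $D(A^{\rm AR})$ is $\Theta_V(N\log(1/\varepsilon))$ for every $N$ and every $\varepsilon\le1/N$.

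The two bounds locate the weakest hint that removes hallucination.

**Theorem 6.2 (Sharp Threshold for Hints).** Fix a Hadamard order $N$, a spread $V>1$ and an HCDR mass. Consider $d$ scalar tokens and a hint of strength $\eta=e^{-rd}$, where $r>0$. Let $P_d$ be the supremum of the rollout's hallucination probability over all priors and all models satisfying Assumptions 3.1 and 3.2. Then

$$
\lim_{d\to\infty}P_d=\begin{cases}0,&r<r_*,\\ 1,&r>r_*,\end{cases}
\qquad r_*:=\frac{\log(1+V)}{V(N-1)} .
$$

On model (a) with the uniform prior, the one-shot estimator $A^*$ hallucinates with probability tending to one for every $r>0$.

*Proof.* See Appendix A.4. ∎

Thus, for $r<r_*$, the same data, loss and hint give a limiting hallucination probability of one in one shot and zero token by token. This is consistent with the theorem of Liu et al. on hinted inputs. Their estimator has a fixed Lipschitz constant, whereas the rollout amplifies the hint exponentially.

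## 7 Beyond Shared Dynamics

We now drop Assumption 3.2 and allow decoding noise. The *rollout at temperature $\tau$*, written $A^\tau$, adds $\sqrt\tau\,\zeta_t$ to each token in (4.1) before feeding it back. Here $\zeta=(\zeta_t)$ is an independent standard Gaussian vector.

**Theorem 7.1 (Existence of Stable Hallucination).** There are constants $z_0,c_0>0$ and a model with $N=4$, scalar tokens and $V=21$ for which the following hold whenever $\operatorname{osc}\theta\le z_0$.

(a) $D(A^{\rm AR})\ge3d$ for every $d$. The same conclusion holds for a mixture of four Gaussians with unequal covariances.

(b) If $d\le e^{c_0/\tau}$, then $D(A^\tau)\ge3d$ with probability at least $1-2e^{-c_0/\tau}$.

*Proof.* See Appendix A.5. ∎

The hallucination now occupies an open set of weights, so weak hints cannot remove it. Noise at every token eventually does.

**Theorem 7.2 (Noise Restores Self-Correction).** Under Assumption 3.1 alone, for all weights, all lengths and all $\tau\in(0,1]$,

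$$
\mathbb E\big(D(A^\tau)-\tau\|\zeta\|^2\big)_+\le50(1+V)\,N^{2(1+V)/\tau}\log N .
$$

*Proof.* See Appendix A.6. ∎

Fix an HCDR mass and let $\tau\le1/2$. Markov's and Chebyshev's inequalities then bound the hallucination probability by $e^{C/\tau}/d$, where $C$ depends on $N$, $V$ and the mass. For the model of Theorem 7.1, the length needed to remove hallucination is therefore $e^{\Theta(1/\tau)}$.

## 8 Conclusion

Whether a loss-minimizing estimator hallucinates depends on how it is run. With shared dynamics, autoregression turns an error that can grow with the length into a bounded one (Section 5), at a rate we determine exactly (Section 6). With state-dependent dynamics, the same feedback can stabilize a hallucination (Section 7).

**Limitations.** Our results concern exact conditional means and Gaussian token noise, and we report no experiments. The constant $\kappa$ is shown to be optimal only at Hadamard orders. For constant $\varepsilon$, a gap remains between $\Omega(N)$ and $O(N\log N)$. Finally, the rollout approaches *some* state, which is all that Definition 3.2 asks. It need not approach the true one.

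**Implications and Future Work.** Persistent averaging in a long rollout need not be caused by the loss alone. Our results point to large tokens, many states and state-dependent dynamics as further causes. Two questions remain.

- **Learned Predictors.** How much error in the next-token estimator can self-correction tolerate?
- **Soft Tokens.** Does an analogue of Theorem 5.1 hold when a model trained on cross-entropy feeds back its predicted distribution?

## Appendix A. Proofs of Main Text

### A.1 Proof of Theorem 5.1

Replacing $a_t$ by $a_t-g_t(a_{<t})$ leaves all residuals and weights unchanged. We may therefore take $g_t=0$, so that $D_j(a)=\|a-\mu_j\|^2$.

We track the square roots of the unnormalized weights. Fix $t$ and write $m_j=\mu_{j,t}$. For $x\in\mathbb R^N\setminus\{0\}$, define

$$
w_j=\frac{x_j^2}{\|x\|^2},\quad a=\sum_jw_jm_j,\quad v=\sum_jw_j\|m_j-a\|^2,\quad F_t(x)_j=x_je^{-\|m_j-a\|^2/4}.
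$$

Assumption 3.1 gives $v\le V$ and $\|m_j-a\|^2\le4V$. The rollout is the orbit $x(t)=F_t(x(t-1))$ with $x_j(0)=\sqrt{p_j}$.

**Lemma A.1 (One Token).**

1. $e^{-v/2}\le\|F_t(x)\|^2/\|x\|^2\le e^{-v/(2+4V)}$.
2. The derivative of $F_t$ at $x$ has operator norm at most $1+v$.
3. Fix $i$ and $J\subseteq[N]\setminus\{i\}$. Let $x$ be positive on $J\cup\{i\}$ and zero elsewhere. In the coordinates $u_j=2\log(x_j/x_i)$, the map $F_t$ induces a smooth injection of $\mathbb R^J$ into itself. Its Jacobian determinant is at least $e^{v/\kappa}$.

*Proof.* (1) The ratio equals $\sum_jw_je^{-\|m_j-a\|^2/2}$. Jensen's inequality gives the lower bound. The upper bound follows from $e^{-y}\le1/(1+y)\le1-y/(1+2V)$ on $[0,2V]$.

(2) A perturbation $\dot x$ changes $a$ by $\dot a=2\|x\|^{-2}\sum_kx_k\dot x_k(m_k-a)$. Hence the derivative of $F_t$ is

$$
\operatorname{diag}\big(e^{-\|m_j-a\|^2/4}\big)\,(I+\Gamma),
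$$

where $\Gamma$ is the Gram matrix of the vectors $x_j(m_j-a)/\|x\|$. This matrix is positive semidefinite with trace $v$.

(3) Let $B$ have rows $b_j=m_j-m_i$ for $j\in J$, and let $\psi(u)=\log(1+\sum_{j\in J}e^{u_j})$. Then $a-m_i=B^\top\nabla\psi(u)$, and the induced map is

$$
u\mapsto u+BB^\top\nabla\psi(u)-\tfrac12\big(\|b_j\|^2\big)_{j\in J}.
$$

Suppose $u$ and $u'$ have the same image, and put $\omega=\nabla\psi(u)-\nabla\psi(u')$. Then $u-u'=-BB^\top\omega$. Convexity of $\psi$ gives $0\le\langle u-u',\omega\rangle=-\|B^\top\omega\|^2$. So $B^\top\omega=0$ and $u=u'$.

The Jacobian determinant is $\det(I+BB^\top\nabla^2\psi)=\det(I+B^\top\nabla^2\psi\,B)$. The matrix $B^\top\nabla^2\psi\,B$ is the covariance of the $m_j$ under $w$, and it has trace $v$. So the determinant is at least $1+v$. Concavity gives $\log(1+v)\ge v/\kappa$ on $[0,V]$. ∎

Set $H:=-4\log\|x(T)\|$. Since $\|x(T)\|^2=\sum_jp_je^{-D_j(A^{\rm AR})/2}$, we have $D(A^{\rm AR})\le H$. We first bound the probability of

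$$
E_h:=\{h\le H<2h\},\qquad h\ge\kappa N\ge2 .
$$

**Step 1: Pruning times.** Put $\Lambda:=12+16V$. On $E_h$, some index $i$ satisfies $x_i(T)\ge e^{-h/2}/\sqrt N\ge e^{-h}$. Let

$$
J:=\{j\ne i:\ x_j(0)>e^{-\Lambda h}\}.
$$

For $j\notin J\cup\{i\}$, set $t_j=0$. For $j\in J$, let $t_j$ be the first $t$ with $\|\mu_j-\mu_i\|_{\le t}\ge4\sqrt{\Lambda h}$, or $\infty$ if there is none. Once $i$ and $J$ are fixed, these times do not depend on $p$.

For $\lambda\in[0,1]$, define a modified orbit $x^\lambda$. It starts from $x(0)$ and applies $F_1,\dots,F_T$, but it multiplies each coordinate $j\neq i$ by $\lambda$ right after step $t_j$. Let $a^\lambda$ be its output, and let $S^\lambda$ be the sum of its variances $v$. Then $\lambda=1$ gives the rollout, and we call $\lambda=0$ the *pruned run*. Coordinate $i$ stays positive, so all these quantities are smooth in $\lambda$.

**Step 2: Pruning has a small effect.** Call $\lambda$ *good* if $x_i^\lambda(T)\ge e^{-2h}$. A good $\lambda$ has three properties.

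- (a) $\|a^\lambda-\mu_i\|^2\le8h$. This holds because $x^\lambda_i(T)=x_i(0)e^{-\|a^\lambda-\mu_i\|^2/4}$.
- (b) $S^\lambda\le(8+16V)h$. Indeed, Lemma A.1(1) gives $e^{-4h}\le\|x^\lambda(T)\|^2\le e^{-S^\lambda/(2+4V)}$.
- (c) Each coordinate is at most $e^{-\Lambda h}$ just before it is multiplied by $\lambda$. For $t_j=0$, this is the definition of $J$. Otherwise (a) gives $\|a^\lambda-\mu_j\|_{\le t_j}\ge4\sqrt{\Lambda h}-\sqrt{8h}\ge2\sqrt{\Lambda h}$, which implies the claim.

Differentiate $x^\lambda(T)$ at a good $\lambda$. By (c), each multiplication contributes a term of norm at most $e^{-\Lambda h}$. By Lemma A.1(2), the later maps enlarge this term by a factor of at most $e^{S^\lambda}$. Using (b) and $N\le e^h$,

$$
\|\partial_\lambda x^\lambda(T)\|\le Ne^{-\Lambda h}e^{(8+16V)h}\le e^{-3h}.
$$

If all of $[\lambda_0,1]$ is good, it follows that $x_i^{\lambda_0}(T)\ge e^{-h}-e^{-3h}>e^{-2h}$. Goodness is a closed condition, and this inequality is strict. By continuity, every $\lambda\in[0,1]$ is good. In particular,

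$$
\|x^0(T)\|\le\|x(T)\|+e^{-3h}\le e^{-h/4}+e^{-3h}.
$$

In the pruned run, each $F_t$ multiplies the norm by at least $e^{-v/4}$, and each removal lowers it by at most $e^{-\Lambda h}$. Hence $\|x^0(T)\|\ge e^{-S^0/4}-Ne^{-\Lambda h}$. Together these bounds give $e^{-S^0/4}\le e^{-h/4}+2e^{-3h}\le e^{-(h-1)/4}$, so

$$
S^0\ge h-1. \tag{A.1}
$$

**Step 3: The pruned run ends in a small box.** For fixed $i$ and $J$, the outputs and variances of the pruned run depend only on $u=(\theta_j-\theta_i)_{j\in J}$. Let $\Phi(u)_j$ be the log-odds of $j$ against $i$ after step $t=\min\{t_j,T\}$, before any removal. That is,

$$
\Phi(u)_j=u_j+\tfrac12\|a^0-\mu_i\|^2_{\le t}-\tfrac12\|a^0-\mu_j\|^2_{\le t}.
$$

The map $\Phi:\mathbb R^J\to\mathbb R^J$ is a composition of $T$ maps. Each acts as in Lemma A.1(3) on the surviving coordinates and fixes the others. So $\Phi$ is a smooth injection with Jacobian determinant at least $e^{S^0(u)/\kappa}$.

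On $E_h$, with $i$ and $J$ from Step 1, we have $x_i(0)\in[e^{-h},1]$ and $x_j(0)\in[e^{-\Lambda h},1]$. Thus $u_j\in[-2\Lambda h,2h]$. The definition of $t_j$ gives $\|\mu_j-\mu_i\|^2_{\le t}\le16\Lambda h+4V$. With (a), this yields

$$
\tfrac12\|a^0-\mu_j\|^2_{\le t}\le8h+16\Lambda h+4V .
$$

Therefore every coordinate of $\Phi(u)$ lies in

$$
\mathcal I:=[-(18\Lambda+8)h-4V,\ 6h].
$$

This interval has length at most $20\Lambda h\le C_0h$, where $C_0:=320(1+V)$.

**Step 4: Counting volume.** Define

$$
U_{i,J}:=\{u\in\mathbb R^J:\ S^0(u)\ge h-1,\ \Phi(u)\in\mathcal I^J\}.
$$

By (A.1) and Step 3, the event $E_h$ implies $(\theta_j-\theta_i)_{j\in J}\in U_{i,J}$ for some pair $(i,J)$. If $J$ is empty, then $S^0=0$ and $U_{i,J}$ is empty. Otherwise, the change of variables formula gives

$$
\operatorname{vol}(U_{i,J})\le(C_0h)^{|J|}e^{-(h-1)/\kappa}.
$$

For a fixed pair $(i,J)$, conditioning on $\theta_i$ shows that $(\theta_j-\theta_i)_{j\in J}$ has density at most $\varepsilon^{-|J|}$. Summing over all pairs, and using $\kappa\ge1$,

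$$
\Pr[E_h]\le eN(1+C_0h/\varepsilon)^{N-1}e^{-h/\kappa}.
$$

Finally, $\{H\ge h\}=\bigcup_{k\ge0}E_{2^kh}$. Since $h\ge\kappa N$, replacing $h$ by $2^kh$ multiplies the last bound by at most

$$
2^{k(N-1)}e^{-(2^k-1)N}\le2^{-k}.
$$

Summing over $k$ and using $2e<6$ proves the theorem. ∎

### A.2 Proof of Corollary 5.1.1

Put $n=N-1$, $y=h/\kappa$ and $b=\gamma/(1+\gamma)\ge\gamma/2$. Then

$$
1+\frac{C_0h}\varepsilon\le\frac{C_0\kappa n}{b\varepsilon}\Big(1+\frac{by}n\Big)\le\frac{2C_0\kappa N}{\gamma\varepsilon}\,e^{by/n}.
$$

Since $6N\le12^n$, the bound of Theorem 5.1 is at most $(CN/(\gamma\varepsilon))^ne^{-y/(1+\gamma)}$, with $C=24C_0\kappa$. This equals $\beta$ when $h$ is the right-hand side of the corollary. That value of $h$ exceeds $\kappa N$, so the theorem applies. ∎

### A.3 Proof of Theorem 6.1

Normalize a Hadamard matrix so that its rows are $\mathbf 1,s_1,\dots,s_{N-1}$. Up to an additive constant, any vector $\theta$ of log-weights equals $\sum_kc_ks_k$, with $|c_k|\le\operatorname{osc}\theta$.

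**Lemma A.2 (Linearization).** The corresponding normalized weights satisfy $|\langle w,s_k\rangle-c_k|\le\|c\|_1^2$.

*Proof.* Take $\theta=\sum_lc_ls_l$. Let $\phi(\lambda)$ be the mean of $s_k$ under weights proportional to $e^{\lambda\theta_j}$. Then $\phi(0)=0$ and $\phi'(0)=c_k$. Under the same weights, $\phi''=\mathbb E[(s_k-\mathbb Es_k)(\theta-\mathbb E\theta)^2]$. So $|\phi''|\le2\|\theta\|_\infty^2\le2\|c\|_1^2$, and Taylor's theorem gives the claim. ∎

**Part (a).** Take $g_t=0$ and $\mu_{j,t}=\sqrt V\,s_k(j)$, where $k$ cycles through $1,\dots,N-1$ as $t$ increases. A token of type $k$ has output $\sqrt V\,y$, where $y=\langle w,s_k\rangle$. It adds $-V(s_k(j)-y)^2/2$ to the log-weight of state $j$. So it replaces $c_k$ by $c_k+Vy$ and fixes the other coefficients.

Let $M=4(1+V)N^2$ and $z_\ell=z(1+V)^\ell$. Let $n$ be the largest integer with $Mz_n\le1$. Then

$$
Vn\ge\kappa\log\frac1{C_1z},
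$$

so the claim is trivial unless $n\ge1$.

We show by induction over tokens that, throughout cycle $\ell\le n$, every coefficient is at most $\bar z_\ell:=z_\ell+Mz_\ell^2\le2z_\ell$ in absolute value. Initially all are at most $\bar z_0$. Before its single update in cycle $\ell$, a coefficient is at most $\bar z_{\ell-1}$, and $\|c\|_1\le2Nz_\ell$. By Lemma A.2, after the update it is at most

$$
(1+V)\bar z_{\ell-1}+4VN^2z_\ell^2=z_\ell+(4N^2+4VN^2)z_\ell^2=\bar z_\ell .
$$

This completes the induction. It also gives $|y|\le2z_\ell+4N^2z_\ell^2\le3z_\ell$ in cycle $\ell$.

Each token contributes at least $V(1-2|y|)$ to every $D_j$. Over the first $n$ cycles,

$$
2V\sum|y|\le6V(N-1)\sum_{\ell=1}^nz_\ell\le6(N-1)(1+V)z_n\le1 .
$$

Thus $D(A^{\rm AR})\ge V\min\{d,\,n(N-1)\}-1$, which proves (a).

**Part (b).** Take $g_t=0$ and $\mu_{j,t}=\sqrt V\,e_j$. Each output token is $\sqrt V\,w$. Up to a constant, the log-weights change by $\theta\mapsto\theta+Vw$. While $\operatorname{osc}\theta\le1$,

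$$
\operatorname{osc}w=(\min_jw_j)(e^{\operatorname{osc}\theta}-1)\le\frac{2\operatorname{osc}\theta}{N}.
$$

So each such token multiplies $\operatorname{osc}\theta$ by at most $e^{2V/N}$. At least $\min\{T,\frac N{2V}\log\frac1z\}$ tokens are therefore produced while $\operatorname{osc}\theta\le1$. At these tokens, $w_j\le e/(e+1)<3/4$ for all $j$. Each of them contributes at least $V(1-w_j)^2\ge V/16$ to $D_j$.

**Inequality (6.1).** Put $z=C_1^{-1}e^{-(h+1)/(\kappa(N-1))}$. By (a), the event $\operatorname{osc}\theta\le z$ implies $D(A^{\rm AR})\ge h$. With $\rho=\min\{1,z/\varepsilon\}$, this event has probability $N\rho^{N-1}-(N-1)\rho^N\ge\rho^{N-1}$. ∎

### A.4 Proof of Theorem 6.2

By Remark 3.1, hallucination means $D\ge h_\delta$, where $h_\delta=d+O(\sqrt d)$. Theorem 5.1 with $\varepsilon=e^{-rd}$ gives

$$
P_d\le\exp\big(d\,[r(N-1)-1/\kappa]+O(\sqrt d)\big).
$$

This tends to zero when $r<r_*=1/(\kappa(N-1))$.

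Now take model (a) with the uniform prior. Then $\theta_j=\eta X_j$ up to a constant, so $\operatorname{osc}\theta\le\eta d$ with probability tending to one. On this event, Theorem 6.1(a) gives

$$
D(A^{\rm AR})\ge d\min\{V,\ r/r_*\}-O(\log d).
$$

For $r>r_*$, this exceeds $h_\delta$ when $d$ is large.

On the same event, and for any $r>0$, Lemma A.2 shows that the tokens of $A^*$ tend to zero uniformly. Hence $D(A^*)=(V-o(1))d>h_\delta$ for large $d$. ∎

### A.5 Proof of Theorem 7.1

Let $s_1=(1,1,-1,-1)$, $s_2=(1,-1,1,-1)$ and $s_3=(1,-1,-1,1)$, with indices taken modulo $3$. The entrywise product of any two is the third. Write the log-weights as $\sum_kc_ks_k$ plus a constant. Let $\varphi$ clip its argument to $[-2,2]$.

Tokens come in pairs $(a,a')$. In the $k$-th pair, state $j$ predicts

$$
2s_k(j)\ \text{ for }a,\qquad 2s_{k+1}(j)+\tfrac54\varphi(a)\,s_{k+2}(j)\ \text{ for }a'.
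$$

All predictions lie in $[-9/2,9/2]$, so Assumption 3.1 holds with $V=21$. Expanding the squares in (4.1) shows that the pair changes the coefficients by

$$
c_k\mapsto c_k+2a-\tfrac52\varphi(a),\qquad c_{k+1}\mapsto c_{k+1}+2a',\qquad c_{k+2}\mapsto c_{k+2}+\tfrac54\varphi(a)a' .
$$

Without noise, Lemma A.2 gives $a=2c_k+O(\|c\|^2)$ and $a'=2c_{k+1}+O(\|c\|^2)$. To first order, the pair thus sends $c_k$ to $0$, multiplies $c_{k+1}$ by $5$, and fixes $c_{k+2}$. Three consecutive pairs act to first order as

$$
(c_1,c_2,c_3)\mapsto(0,5c_2,c_3)\mapsto(0,0,5c_3)\mapsto(0,0,0).
$$

Let $\Psi(c,\nu)$ be the coefficient vector after these six tokens when the added noise is $\nu\in\mathbb R^6$. We have shown that $\Psi(c,0)=O(\|c\|^2)$ and that the noiseless outputs are $O(\|c\|)$. Choose $z_0$ so that $\|c\|_\infty\le z_0$ implies $\|\Psi(c,0)\|_\infty\le z_0/2$, with all six outputs in $[-1/20,1/20]$. By uniform continuity, there is $\nu_0>0$ such that

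$$
\|c\|_\infty\le z_0,\ \ \|\nu\|_\infty\le\nu_0\quad\Longrightarrow\quad\|\Psi(c,\nu)\|_\infty\le z_0,
$$

with all six outputs in $[-1/10,1/10]$.

Suppose that $\operatorname{osc}\theta\le z_0$ and that no noise term exceeds $\nu_0$ in absolute value. By induction, all outputs lie in $[-1/10,1/10]$. Every squared residual, under every state, is then at least $(2-\frac1{10}-\frac18)^2>3$. So $D\ge3d$.

This proves the first claim of (a). The clipping is never active along this rollout, so we may replace $\varphi$ by the identity. The predictions are then affine, and each state is Gaussian. This proves the second claim.

For (b), some noise term exceeds $\nu_0$ with probability at most $2de^{-\nu_0^2/(2\tau)}$. Take $c_0=\nu_0^2/4$. ∎

### A.6 Proof of Theorem 7.2

Let $\bar a_t=\sum_jw_{j,t}m_{j,t}$ and $\Delta_{j,t}=m_{j,t}-\bar a_t$, both evaluated along the generated prefix. Define

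$$
L_{j,t}:=\exp\sum_{s\le t}\Big(\sqrt\tau\langle\Delta_{j,s},\zeta_s\rangle-\tfrac12\|\Delta_{j,s}\|^2\Big),\qquad W_t:=\sum_jp_jL_{j,t},\qquad H_t:=-2\log W_t .
$$

Then $w_{j,t+1}=p_jL_{j,t}/W_t$ and $D_j(A^\tau)=\tau\|\zeta\|^2-2\log L_{j,T}$. Hence $D(A^\tau)-\tau\|\zeta\|^2\le H_T$.

Since $\tau\le1$, each $L_{j,t}$ is a supermartingale. So the negative part of $H_T$ satisfies $\mathbb E(H_T)_-\le\mathbb EW_T\le1$. It remains to bound $\mathbb EH_T$.

**Step 1: The rollout may follow the leader to the end.** Fix a prefix of length $\sigma$, and let $i$ be a state of largest current weight. Put $K=4(1+V)\log N$ and

$$
E:=\Big\{\sum_{t>\sigma}\|\Delta_{i,t}\|^2\le K\Big\}.
$$

Let $P$ be the conditional law of the remaining tokens. We claim that

$$
P(E)\ge\pi_0:=\tfrac14N^{-2(1+V)/\tau}. \tag{A.2}
$$

Let $Q$ be the law under which $a_t=m_{i,t}+\sqrt\tau\zeta_t$ for $t>\sigma$, with the weights still computed by (4.1). Under $Q$, token $t$ changes $\log(1/w_i)$ by $R(\sqrt\tau\zeta_t)$, where

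$$
R(y)=\log\sum_jw_j\exp\big(\langle m_j-m_i,y\rangle-\tfrac12\|m_j-m_i\|^2\big).
$$

The function $R$ is convex and $\tau\le1$. Jensen's inequality therefore gives

$$
\mathbb ER(\sqrt\tau\zeta_t)\le\mathbb ER(\zeta_t)=-\operatorname{KL}\Big(\mathcal N(m_i,I)\,\Big\|\,\sum_jw_j\mathcal N(m_j,I)\Big).
$$

By Hoeffding's lemma, a draw $Y$ from this mixture satisfies $\log\mathbb Ee^{\langle b,Y-\bar a_t\rangle}\le(1+V)\|b\|^2/2$ for every vector $b$. The variational formula for relative entropy, with $b=\Delta_{i,t}/(1+V)$, bounds the divergence below by $\|\Delta_{i,t}\|^2/(2+2V)$.

The quantity $\log(1/w_i)$ is nonnegative and starts at most at $\log N$. Summing over $t$ gives

$$
\mathbb E_Q\sum_{t>\sigma}\|\Delta_{i,t}\|^2\le2(1+V)\log N .
$$

Markov's inequality gives $Q(E)\ge1/2$. The chain rule gives

$$
\operatorname{KL}(Q\|P)=\frac1{2\tau}\,\mathbb E_Q\sum_{t>\sigma}\|\Delta_{i,t}\|^2\le\frac{(1+V)\log N}\tau .
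$$

By data processing, $Q(E)\log(1/P(E))\le\operatorname{KL}(Q\|P)+\log2$. This proves (A.2).

**Step 2: Epochs.** Divide time into consecutive epochs. An epoch starting at time $\sigma$ selects a leader $i$ as above. It ends at the first time $\sigma'$ with $\sum_{\sigma<t\le\sigma'}\|\Delta_{i,t}\|^2>K$, or at $T$. By (A.2), each epoch is the last with conditional probability at least $\pi_0$. The expected number of epochs is thus at most $1/\pi_0$.

Within an epoch, $W_{\sigma'}/W_\sigma\ge N^{-1}L_{i,\sigma'}/L_{i,\sigma}$. Since $\|\Delta_{i,t}\|^2\le4V$,

$$
H_{\sigma'}-H_\sigma\le2\log N+K+4V-2\sqrt\tau\sum_{\sigma<t\le\sigma'}\langle\Delta_{i,t},\zeta_t\rangle .
$$

The last sum has conditional mean zero by optional stopping. The other terms total at most $12(1+V)\log N$. Therefore

$$
\mathbb E(H_T)_+\le1+\frac{12(1+V)\log N}{\pi_0}\le50(1+V)N^{2(1+V)/\tau}\log N .
$$

This proves the theorem. ∎
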